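# Certifying a Search for Less Discriminatory Algorithms When the Objective Is Chosen Afterward

Claude

*Autonomous unpublished manuscript*

## Abstract

Hays, Laufer, Barocas and Raghavan show how a firm that retrains models at random can certify that one more model is not worth its cost. The firm may choose its stopping time and its cost after seeing the models, but it must fix its objective beforehand. A court may later weigh groups and fairness metrics differently.

We determine how far the certificate can be strengthened to cover this case. Suppose that models are iid and are scored exactly on $d$ metrics in $[0,1]$, and that the objective is a weighted average chosen after the search. At fixed confidence, the worst-case marginal gain after $t$ models is, up to absolute constants,
$$\frac1t\min\Big\{m,\ \sqrt{m\log(eM/m)}\Big\},\qquad m=\min\{t,d\},\quad M=\max\{t,d\}.$$
The upper bound is anytime-valid. The lower bound holds for every $t$ and $d$, even if the firm knows the model distribution. For $d\ge4$, we also find the tight rate when scores are noisy and selection effects are bounded.

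For $t\ge d$, the rate is Spencer's discrepancy bound divided by $t$. We show that discrepancy governs the problem more generally. The hereditary discrepancy of the observed table of scores yields an anytime-valid certificate. For every compact convex set of possible scores, hereditary discrepancy determines the worst-case gain up to factors polylogarithmic in $t$ and $d$.

## 1 Introduction

Retraining a model with a new seed can change its disparate impact while leaving its accuracy nearly intact. This observation supports the argument that firms should search for less discriminatory algorithms, or LDAs (Black et al., 2024). It also makes it necessary to say when a search may end.

Hays et al. (2025) propose that it may end once the expected gain from one more model is below a cost threshold $\gamma$. For a fixed loss, they bound this gain at all times $t$ by $O(\log t/t)$, and asymptotically by $O(\log\log t/t)$. Since the bound is anytime-valid, $\gamma$ can be settled later.

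The loss itself may also be settled later. A firm can record disparities for many groups, under several definitions, alongside error rates. Hays et al. allow a weighted combination of such metrics, provided that the weights are fixed. But a reviewer can inspect the trained models and then propose weights under which the search looks inadequate. We ask how many models a firm must train to be safe against every such proposal.

**Our contributions.** Our main result is a lower bound (Theorem 3.1) with a matching anytime-valid certificate (Theorem 3.2). For exact scores, small $\gamma$ and constant confidence, they give the following worst-case costs, up to absolute constants.

| Number of metrics | Models necessary and sufficient |
|---|---|
| $d\le\log(1/\gamma)$ | $d/\gamma$ |
| $\log(1/\gamma)\le d\le\gamma^{-2}$ | $\gamma^{-1}\sqrt{d\log(e/(\gamma^2d))}$ |
| $d\ge\gamma^{-2}$ | $\gamma^{-2}\log(e\gamma^2d)$ |

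Certifying each metric separately adds only a logarithmic factor in $d$, by a union bound. Certifying all their averages can square the cost of the search.

We then treat noisy scores. If selection effects are at most $\sigma$ and $t\ge d\ge4$, the worst-case gain acquires a further term of order exactly $\sigma d\log(et/d)/t$ (Theorem 3.5). The same construction shows that the method of Hays et al., which bounds the probability and the size of an improvement separately, cannot attain the optimal rate for exact scores with its assumption-free size bound.

Finally, we identify what makes a collection of metrics expensive. For any convex set of possible scores, the worst-case gain is the largest hereditary discrepancy of $t$ of its points, divided by $t$, up to polylogarithmic factors (Theorem 3.6 and Corollary 3.7). The firm need not know this set, because the discrepancy of its observed scores already gives a certificate.

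**Related work.** The marginal-gain criterion comes from the theory of search (Weitzman, 1979). The certification problem is that of Hays et al. (2025).

The models that improve on the current best, for given weights, lie in a halfspace containing no sample. For $t\ge d$, the $\varepsilon$-net theorem bounds its probability by $O(d\log(et/d)/t)$ (Haussler and Welzl, 1987; Blumer et al., 1989). Kontorovich and Larsen (2026) give lower bounds for this probability. Marginal gain also accounts for how deep a model lies in the halfspace.

The closest technical work therefore concerns margins. Schapire et al. (1998) introduced the random-rounding argument that we adapt. Larsen and Schalburg (2025) give the sharpest bound we know for voting classifiers over finite classes, and Alon et al. (2026) give optimal nets with a Euclidean margin. For $t\ge d$, integrating the better of the Larsen–Schalburg and $\varepsilon$-net bounds over margins gives about $\sqrt{d\log d}\,\log(et/d)/t$. Our upper bound saves a factor $\sqrt{\log d\,\log(et/d)}$ and holds uniformly in time.

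Grønlund et al. (2020) prove margin lower bounds using rarely sampled points, as we do. Their rates involve the dimension through $\log d$. We are not aware of an earlier lower bound giving the polynomial dependence on $d$ found here.

Our proofs use Maurey's sampling method (Pisier, 1981), a block argument of Montgomery-Smith (1990), and theorems of Alon et al. (1997), Vershynin (2005) and Dadush et al. (2018). The matrix we use for $t<d$ expresses a known property of random sign polytopes (Litvak et al., 2005). Related volume and discrepancy bounds appear in differential privacy (Hardt and Talwar, 2010; Muthukrishnan and Nikolov, 2012) and in boosting (Alon et al., 2021).

**Organization of the paper.** Section 2 defines the problem, Section 3 states the results, and Section 4 discusses their limits. Appendix A contains the proofs.

## 2 Setting and model

**Data and utility.** Each model has a score vector $x\in[0,1]^d$, with lower scores preferred. An objective is a vector $w$ in the probability simplex $\Delta_d$, and it assigns the loss $\langle w,x\rangle$.

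Every score vector can arise from disparate impact. Take $d$ disjoint protected groups in a nonatomic population. A predictor that selects the whole reference group and a fraction $1-x_j$ of group $j$ has selection-rate gaps $x$.

**Model distribution.** Retraining produces iid score vectors $X_1,X_2,\dots$ with an arbitrary law $P$. For objective $w$, the best loss so far and the marginal gain are
$$U_t(w)=\min_{s\le t}\langle w,X_s\rangle,\qquad g_t(w)=\int\big(U_t(w)-\langle w,x\rangle\big)_+\,dP(x).$$
The firm keeps all its models, so it can deploy the best one for whichever objective is adopted.

**Certifying a sufficient search.** Let
$$G_t=\max_{w\in\Delta_d}g_t(w).$$
This quantity is nonincreasing in $t$. A possibly randomized stopping time $\tau$ is *$(\gamma,\delta)$-valid* if $\Pr(\tau<\infty,\ G_\tau>\gamma)\le\delta$ for every $P$. For $d=1$, this is the infinite-data criterion of Hays et al.

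Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. We write
$$m=\min\{t,d\},\qquad L=\log\frac{e\max\{t,d\}}{m},$$
$$D(t,d)=\min\{m,\sqrt{mL}\},\qquad V(t,d)=m\log\frac{et}{m}.$$

## 3 Stopping When the Objective Is Chosen Afterward

We begin with the lower bound, which holds even when $P$ is known. We match it for unknown $P$, then add evaluation noise, and finally let the certificate adapt to the observed scores.

### 3.1 The full-information regime

A firm that knows $P$ can compute $G_t$ and stop as soon as $G_t\le\gamma$. Even this firm may have to wait a long time.

**Theorem 3.1.** *For all $t,d\ge1$, there is a finitely supported law $P$ on $[0,1]^d$ such that*
$$\Pr\Big(G_t\ge c\,\frac{D(t,d)}t\Big)\ge\frac34.$$

To see the idea, suppose $t\ge d\ge L$. We create many rare kinds of model, each with probability about $L/t$ and with random scores. The search misses at least $k\approx d/L$ kinds. A single objective favors $k$ missed kinds by about $1/\sqrt k$ on average. Their contributions add up to about $(L/t)\sqrt k\approx\sqrt{dL}/t$.

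### 3.2 The infinite-data regime

Now $P$ is unknown and scores are exact. We bound the probability of an improvement larger than $r$, for each $r$, and integrate. For integers $k\ge1$ and $r\in(0,1]$, define
$$h_k=\log\Big(2k^3\binom{k+d}{k}\Big),\qquad
\theta_k(r)=\begin{cases}0&\text{if }kr\ge d+1,\\ \exp\big(-2(r\sqrt k-2)_+^2\big)&\text{otherwise,}\end{cases}$$
$$B_t(r)=\min\Big\{t,\ \inf_{k\ge1}\big(3h_k+2t\,\theta_k(r)\big)\Big\}.$$

**Theorem 3.2.** *For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $t\ge1$,*
$$G_t\ \le\ \bar g_t:=\frac{\int_0^1B_t(r)\,dr+3\log(1/\delta)}{t}\ \le\ \frac{C\,D(t,d)+3\log(1/\delta)}{t}.$$

The firm may stop whenever $\bar g_t\le\gamma$. The time, the threshold and the objective may all depend on the data. There is no conflict with the iterated-logarithm lower bound of Hays et al., which concerns the probability of an improvement of any size.

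Inverting the two theorems gives the cost of a search. Let
$$T(\gamma,d)=\begin{cases}\gamma^{-1}\sqrt{d\,\min\{d,\log(e/(\gamma^2d))\}}&\text{if }\gamma^2d<1,\\ \gamma^{-2}\log(e\gamma^2d)&\text{if }\gamma^2d\ge1.\end{cases}$$

**Corollary 3.3.** *There is an absolute $\gamma_0>0$ such that the following holds for $0<\gamma\le\gamma_0$, $0<\delta\le1/4$ and $d\ge1$. Put $T^*=T(\gamma,d)+\gamma^{-1}\log(1/\delta)$. Some $(\gamma,\delta)$-valid rule always stops within $CT^*$ models. Every $(\gamma,\delta)$-valid rule trains at least $cT^*$ models with probability at least $1/2$ under some $P$.*

### 3.3 The finite-data regime

Now let $(Q_s,X_s)$ be iid pairs of vectors in $[0,1]^d$. The vector $Q_s$ holds a model's true scores, and $X_s$ holds its observed scores. Let $i_t(w)$ be the first index minimizing $\langle w,X_s\rangle$ over $s\le t$. The largest true marginal gain is
$$G_t^*=\sup_{w\in\Delta_d}\mathbb E\big[\langle w,Q_{i_t(w)}-Q_{i_{t+1}(w)}\rangle\ \big|\ X_1,\dots,X_t\big].$$

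**Assumption 3.4 (Bounded selection effect).** Almost surely, $\|\mathbb E[Q_1\mid X_1]-X_1\|_\infty\le\sigma$.

This always holds with $\sigma=1$. We do not use the monotone selection-effect assumption of Hays et al.

**Theorem 3.5.** *Let $\sigma\in(0,1]$ and $\delta\in(0,1)$.*

*(a) Under Assumption 3.4, with probability at least $1-\delta$, for all $t\ge1$,*
$$G_t^*\le C\,\frac{D(t,d)+\sigma V(t,d)+\log(2/\delta)}{t}.$$

*(b) For every $d\ge4$ and $t\ge1$, some law satisfying Assumption 3.4 has $G_t^*\ge c\,(D(t,d)+\sigma V(t,d))/t$ with probability at least $3/4$.*

For $d\le t\le de^{d-1}$, we have $V=D^2$. In this range, noise leaves the worst-case rate unchanged exactly when $\sigma=O(1/D)$.

The construction for (b), with $\sigma=1/2$, also produces an objective with $U_t(w)\ge1/4$ and improvement probability at least $cV/t$. The assumption-free certificate of Hays et al. multiplies $U_t$ by a bound on that probability. Any extension of this form to all objectives therefore has worst-case size at least $cV/t$, although $D/t$ is attainable for exact scores.

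### 3.4 Data-driven bounds and hereditary discrepancy

Metrics that move together should be cheaper to certify. For a nonempty compact set $A\subset\mathbb R^d$, define
$$\|z\|_A=\max_{x,y\in A}\langle z,x-y\rangle,\qquad
\operatorname{hd}(A)=\max_{J\subseteq[d]}\ \min_{\epsilon\in\{\pm1\}^J}\Big\|\sum_{j\in J}\epsilon_je_j\Big\|_A.$$
The *hereditary discrepancy* $\operatorname{hd}(A)$ is small when every subset of the metrics can be split into two parts whose totals differ by nearly the same amount for all models in $A$.

**Theorem 3.6.**

*(a) For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t\ge1$,*
$$G_t\le C\,\frac{\operatorname{hd}(\{X_1,\dots,X_t\})\log^2(2d)+\log(2t/\delta)}{t}.$$

*(b) For every nonempty set $A\subset[0,1]^d$ of at most $t$ points, there is a law $P$ on $\operatorname{conv}(A)$ such that, with probability at least $3/4$,*
$$G_t\ge\frac{c\,\operatorname{hd}(A)}{t\,\log(2d)\log^2(2t)}.$$

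The bound in (a) depends only on the observed scores. A semidefinite program gives an upper estimate of hereditary discrepancy that is tight up to a factor polylogarithmic in $t$ (Matoušek et al., 2020). At that further cost, the certificate is computable in polynomial time.

For a compact convex $K\subseteq[0,1]^d$, let $H_t(K)$ be the largest hereditary discrepancy of at most $t$ points of $K$.

**Corollary 3.7.** *For every nonempty compact convex $K\subseteq[0,1]^d$ and every $t\ge2$,*
$$\frac{c\,H_t(K)}{\log(2d)\log^2(2t)}\ \le\ \sup_{P\text{ on }K}\operatorname{median}(tG_t)\ \le\ C\,H_t(K)\big(\log^2(2d)+\log(2t)\big).$$

For the whole cube and $t\ge d$, $H_t$ has order $D(t,d)$ (Spencer, 1985). It can be far smaller for related metrics. Suppose the metrics are one group's selection-rate gaps at $d$ ordered score cutoffs. Each score vector is then a difference of two monotone sequences in $[0,1]$. Alternating signs give $H_t\le2$, so the price of leaving the weights open is only polylogarithmic.

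## 4 Discussion

Anytime validity lets a firm postpone the choice of its cost threshold at little expense. Postponing the choice of objective can cost a factor polynomial in the number of metrics, and no statistical method avoids this in the worst case. A regulator that announces its weights in advance can therefore substantially reduce the search it requires.

Our lower bounds use constructed distributions. We have not measured the discrepancy of real retraining pipelines, and we have not optimized constants. The logarithmic gap in Corollary 3.7 remains open. Some such factor is necessary: for the cube with $t<d$, Spencer's theorem gives $H_t=O(\sqrt t)$, whereas $D(t,d)=\min\{t,\sqrt{t\log(ed/t)}\}$.

## A Deferred proofs

We use two standard facts.

**(F1) Anticoncentration.** For independent uniform signs $\epsilon_i$, any vector $b$ and any real $y$,
$$\Pr\big(|\langle\epsilon,b\rangle-y|\ge\|b\|_2/2\big)\ge3/16.$$
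Indeed, $Y=\langle\epsilon,b\rangle-y$ satisfies $\mathbb EY^2\ge\|b\|_2^2$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. Apply the Paley–Zygmund inequality to $Y^2$.

**(F2) The $\varepsilon$-net theorem** (Haussler and Welzl, 1987; Blumer et al., 1989). Take $t$ iid samples from a law on $\mathbb R^n$. With probability at least $1-\delta$, every halfspace containing no sample has probability at most $C(V(t,n)+\log(1/\delta))/t$. Moreover, some set of at most $C(n/\varepsilon)\log(e/\varepsilon)$ points of the support meets every halfspace of probability at least $\varepsilon$.

### A.1 Deferred proofs for Section 3.1

**Lemma A.1.** *Let $k\ge1$ be an integer, $\lambda>0$ and $N=\lceil32ke^{2\lambda}\rceil$. Suppose $N\lambda\le t/8$. Give each label $1,\dots,N$ probability $\lambda/t$, and give label $0$ the rest. With probability at least $7/8$, $t$ draws miss at least $k$ nonzero labels.*

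*Proof.* The number $Z$ of missed nonzero labels has mean $N(1-\lambda/t)^t\ge Ne^{-2\lambda}\ge32k$. The events of missing two given labels are negatively correlated, so $\operatorname{Var}Z\le\mathbb EZ$. Chebyshev's inequality gives $\Pr(Z<k)\le4/\mathbb EZ\le1/8$. ∎

**Proof of Theorem 3.1.** Put mass $1/(4t)$ on the zero vector and the rest on the all-ones vector. Then $G_t=1/(4t)$ with probability at least $3/4$. Since $D\le m$, this proves the theorem when $m$ is below any fixed constant $m_0$. Assume from now on that $m\ge m_0\ge2$, and let $n=\lfloor d/2\rfloor\ge d/3$.

*Reduction to a distance.* Encode $a\in[-1,1]^n$ by the score vector
$$x(a)=\Big(\frac{\mathbf 1-a}2,\ \frac{\mathbf 1+a}2\Big),$$
with a zero appended if $d$ is odd. If $\|z\|_1=1$, the weights $w=(z_+,z_-)$ satisfy $\langle w,x(a)\rangle=\frac12-\frac12\langle z,a\rangle$.

Suppose $S$ is a set of atoms, each of mass $p$, with average $\bar a$. Let $\mathcal C$ be the convex hull of the sampled atoms. If $\bar a\notin\mathcal C$, duality gives $z$ with $\|z\|_1=1$ and $\langle z,\bar a\rangle-\max_{a\in\mathcal C}\langle z,a\rangle=\operatorname{dist}_\infty(\bar a,\mathcal C)$. Counting only the gain from $S$, we obtain
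$$G_t\ge\tfrac12\,p\,|S|\,\operatorname{dist}_\infty(\bar a,\mathcal C).\tag{1}$$

*First construction.* Let $\ell=\min\{m,\log(et/m)\}$. For a small constant $\alpha\le1/1500$, put
$$\lambda=\alpha\ell,\qquad k=\lceil\alpha m/\ell\rceil,\qquad N=\lceil32ke^{2\lambda}\rceil.$$
Since $1\le\ell\le m$, we have $k\le\alpha m+1$ and $k\lambda\le2\alpha m$. Also $N\le33ke^{2\lambda}$ and $e^{2\lambda}\le et/m$. Hence
$$N\lambda\le66e\alpha t\le t/8,\qquad k\log(eN/k)\le5k+2k\lambda\le9\alpha m+5.\tag{2}$$

Draw labels as in Lemma A.1. Independently, give each label $i\ge1$ an independent uniform vector $a_i\in\{\pm1\}^n$, and set $a_0=0$. Condition on a sequence of draws that misses at least $k$ nonzero labels, and let $S$ consist of the first $k$ of these. Condition also on the vectors $a_i$ with $i\notin S$. There are at most $N$ of them, and their convex hull contains $\mathcal C$.

Write $|y|=\|y\|_2/\sqrt n$, so that $|y|\le\|y\|_\infty$. Fix $y\in\mathbb R^n$. By (F1), the independent events $|\bar a_j-y_j|\ge1/(2\sqrt k)$ each have probability at least $3/16$. By Hoeffding's inequality, at least $n/9$ of them occur except with probability $e^{-n/100}$. Thus
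$$\Pr\Big(|\bar a-y|<\frac1{6\sqrt k}\Big)\le e^{-n/100}.\tag{3}$$

Next we apply Maurey's method. Given a convex combination of the conditioned vectors, sample $q=144k$ of them according to its coefficients. Their average has mean squared error at most $1/q$ in the norm $|\cdot|$. So every point of $\mathcal C$ is within $1/(12\sqrt k)$ of such an average. There are at most $\binom{N+q}{q}\le\exp(Ck\log(eN/k))$ averages.

By (2), (3) and a union bound, $\operatorname{dist}_\infty(\bar a,\mathcal C)\ge1/(12\sqrt k)$ except with probability
$$\exp\big(C(9\alpha m+5)-m/300\big).$$
Choose $\alpha$ small and then $m_0$ large, so that this is at most $1/8$. By (1), with overall probability at least $3/4$,
$$G_t\ge\frac{\lambda\sqrt k}{24t}\ge\frac{\alpha^{3/2}\sqrt{m\ell}}{24t}.$$
Some fixed choice of the vectors $a_i$ attains this probability as well.

For $t\ge d$, we have $\sqrt{m\ell}=D$, and the theorem follows. For $t<d$, we have $\sqrt{m\ell}=\sqrt t$ and $D=\sqrt{t\ell'}$, where $\ell'=\min\{t,L\}$. It remains to treat $t<d$ with $\ell'$ larger than a constant of our choice.

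*Second construction.* Let $b=\lfloor\ell'/6\rfloor\ge1$, $q=\lceil2t/b\rceil$ and $N=bq$. Then $2t\le N\le3t$. Split the coordinates of $y\in\mathbb R^N$ into $b$ blocks of size $q$. Applying (F1), symmetry and Cauchy–Schwarz in each block gives
$$\Pr_\epsilon\Big(\langle\epsilon,y\rangle\ge\frac{\|y\|_1}{2\sqrt q}\Big)\ge(3/32)^b.$$
By (F2), some set of at most $Cte^{3b}\le Cte^{L/2}$ sign vectors meets all of these halfspaces. Since $n\ge te^{L-1}/3$ and $L\ge\ell'$ is large, this number is at most $n$.

Use these sign vectors, with repetitions, as the columns of an $N\times n$ matrix. Its rows $a_1,\dots,a_N$ satisfy
$$\Big\|\sum_iy_ia_i\Big\|_\infty\ge\frac{\|y\|_1}{2\sqrt q}\qquad\text{for all }y.$$
The convex hulls of any two disjoint sets of rows are therefore at distance at least $1/\sqrt q$. Take the uniform law on the rows. At least half of them are always missed, so (1) gives $G_t\ge1/(4\sqrt q)\ge c\sqrt{\ell'/t}=cD/t$. ∎

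### A.2 Deferred proofs for Section 3.2

**Proof of Theorem 3.2.**

*Step 1: one event for all times.* Let $\mathcal F_k$ consist of the sets
$$F_{v,b}=\{x\in[0,1]^d:\langle v,x\rangle\le b\},$$
where $v\in\Delta_d\cap k^{-1}\mathbb Z^d$ and $b\in\{0,1/k,\dots,(k-1)/k\}$. Since $|\mathcal F_k|\le k\binom{k+d}k$,
$$\sum_k|\mathcal F_k|e^{-h_k}\le\sum_k\frac1{2k^2}<1.\tag{4}$$

Let $N_t(F)$ count the first $t$ samples that lie in $F$. The process $e^{tP(F)/2}2^{-N_t(F)}$ is a nonnegative supermartingale, because $1-P(F)/2\le e^{-P(F)/2}$. By Ville's inequality and (4), with probability at least $1-\delta$,
$$tP(F)\le\tfrac32N_t(F)+2h_k+2\log(1/\delta)\qquad\text{for all }t,\ k\text{ and }F\in\mathcal F_k.\tag{5}$$
This also holds for $b<0$, when $F_{v,b}$ is empty. Work on this event.

*Step 2: improvements larger than $r$.* Fix $t,w,k,r$, and put $u=U_t(w)$ and $E=\{x\in[0,1]^d:\langle w,x\rangle<u-r\}$. We claim that
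$$tP(E)\le2t\,\theta_k(r)+3h_k+3\log(1/\delta).\tag{6}$$

Suppose first that $kr\ge d+1$. Round the coordinates of $kw$ up or down, preserving their sum. This gives a grid point $v$ with $|\langle v-w,x\rangle|\le d/(2k)$ on the cube. Let $b$ be the largest multiple of $1/k$ strictly below $u-d/(2k)$. Then $F_{v,b}$ contains $E$ and no sample, so (5) gives (6).

Otherwise we may assume $\eta=r-2/\sqrt k>0$, since (6) is trivial when $\theta_k(r)=1$. Let $b$ be the largest multiple of $1/k$ that is at most $u-\eta$. Then $b\ge u-r+1/\sqrt k$. Let $v$ be the average of $k$ independent coordinate vectors drawn with probabilities $w$.

By Hoeffding's inequality, each sample lies in $F_{v,b}$ with probability at most $e^{-2k\eta^2}=\theta_k(r)$. Each point of $E$ lies in it with probability at least $1-e^{-2}\ge3/4$. Averaging (5) over $v$ gives (6).

Finally, $g_t(w)$ is the integral of $P(E)$ over $r\in(0,1]$. Minimizing (6) over $k$ and integrating proves $G_t\le\bar g_t$.

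*Step 3: the integral.* Standard binomial estimates give
$$h_k\le C\min\{k\log(e+d/k),\ d\log(e+k/d)\}.\tag{7}$$
Taking $k=\lceil(d+1)/r\rceil$ shows that $B_t(r)\le Cd\log(e+3/r)$. Together with $B_t\le t$, this gives $\int_0^1B_t\le Cm$.

For the other bound, let $a\ge1$ and take $k=\lceil9a/r^2\rceil\le10a/r^2$. Then $r\sqrt k-2\ge\sqrt a$, so
$$B_t(r)\le3h_k+2te^{-2a}.$$
Substitute $r=y\sqrt{L/m}$. It suffices to bound $B_t(r)/m$ by a fixed integrable function of $y\in(0,\infty)$.

Suppose $t\ge d$, so that $t=de^{L-1}$. Choose $a=L(1+\log_+y)$. Then $te^{-2a}\le d\min\{1,y^{-2}\}$ and $k/d\le10(1+\log_+y)/y^2$. By (7),
$$h_k\le Cd\min\{(k/d)^{1/4},(k/d)^{3/4}\}.$$
Thus $h_k/d\le Cy^{-1/2}$ for $y\le1$, and $h_k/d\le C(1+\log y)^{3/4}y^{-3/2}$ for $y>1$. These bounds are integrable.

Suppose $t<d$, so that $d=te^{L-1}$. For $y\le1$, use $B_t\le t$. For $y>1$, choose $a=1+\log y$. Then $te^{-2a}\le t/y^2$ and
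$$\frac t{Ly^2}\le k\le\frac{10at}{Ly^2}.$$
Hence $d/k\le e^{2L}y^2$ and $\log(e+d/k)\le CaL$. By (7), $h_k/t\le C(1+\log y)^2/y^2$, which is integrable on $(1,\infty)$.

In both cases, $\int_0^1B_t\le C\sqrt{mL}$. ∎

**Proof of Corollary 3.3.** For real $t>0$, define
$$f(t)=\begin{cases}\sqrt{\log(ed/t)/t}&\text{if }t\le d,\\ \min\{d,\sqrt{d\log(et/d)}\}/t&\text{if }t\ge d.\end{cases}$$
Then $D(t,d)/t=\min\{1,f(t)\}$, and $\sqrt t\,f(t)$ is nonincreasing.

Write $\rho=\gamma^2d$ and $T=T(\gamma,d)$. If $\rho<1$, then $\rho^{-1/2}\le T/d\le\rho^{-1}$. If $\rho\ge1$, then $T\le d$ and $\sqrt{e\rho}\le ed/T\le e\rho$. In either case, $c\gamma\le f(T)\le C\gamma$. Consequently $f(\beta T)\le C\gamma/\sqrt\beta$ for $\beta\ge1$, and $f(\beta T)\ge c\gamma/\sqrt\beta$ for $\beta\le1$. The upper bound now follows from Theorem 3.2.

For the lower bound, take $t=\lfloor\beta T\rfloor$ with $\beta$ a small constant. If $\gamma_0$ is small enough, then $t\ge1$, and Theorem 3.1 gives a law with $\Pr(G_t>\gamma)\ge3/4$. On this event, stopping by time $t$ is an error. A valid rule therefore has $\Pr(\tau>t)\ge3/4-\delta\ge1/2$.

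For the confidence term, let $P_0$ be the point mass at the all-ones vector. Let $P_1$ move mass $2\gamma$ from it to the zero vector. Validity under $P_1$ requires
$$(1-2\gamma)^t\Pr\nolimits_{P_0}(\tau\le t)\le\delta.$$
For $t=\lfloor\log(1/(2\delta))/(4\gamma)\rfloor$, this gives $\Pr_{P_0}(\tau>t)\ge1/2$, and $t+1\ge\log(1/\delta)/(8\gamma)$. Use whichever of the two lower bounds is larger. ∎

### A.3 Deferred proofs for Section 3.3

**Proof of Theorem 3.5.** (a) Let $\phi(x)=\mathbb E[Q_1\mid X_1=x]$, and let $E_w=\{x:\langle w,x\rangle<U_t(w)\}$. The true gain for $w$ equals
$$\int_{E_w}\langle w,\phi(X_{i_t(w)})-\phi(x)\rangle\,dP(x)\ \le\ g_t(w)+2\sigma P(E_w).$$
Bound the first term by Theorem 3.2 at level $\delta/2$. The halfspace $E_w$ contains no sample, so (F2) at level $\delta/(4t^2)$ bounds the second. The resulting $\log t$ term is absorbed because $\log(et)\le V(t,d)$. A union bound over $t$ finishes the proof.

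(b) Theorem 3.1 with $Q=X$ gives the term $D/t$. It therefore suffices to obtain $c\sigma V/t$. Let
$$k=\lceil m/8\rceil,\qquad\lambda=\alpha\log(et/m),\qquad N=\lceil32ke^{2\lambda}\rceil,$$
where $\alpha=1/1500$. Since $d\ge4$, we have $2k+2\le d$. With $y=et/m$,
$$N\lambda\le33\alpha m\,y^{2\alpha}\log y\le33\alpha my\le t/8.$$
Draw labels as in Lemma A.1. With probability at least $3/4$, label $0$ is seen and some $k$-element set $S\subseteq[N]$ is missed.

For each $k$-element set $S\subseteq[N]$, define the polynomial
$$\pi_S(s)=\big(s+\tfrac12N^{-k}\big)^2\prod_{i\in S}(s-i)^2.$$
It vanishes on $S$, takes a value in $(0,1)$ at label $0$, and is at least $1$ at every other label.

Modulo constants, monic polynomials of degree $2k+2$ form an affine space of dimension $2k+1\le d-1$. A large simplex in this space contains all the $\pi_S$. So there are polynomials $\rho_1,\dots,\rho_d$ such that each $\pi_S$ is a convex combination of them plus a constant.

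Give label $i$ the observed scores $\frac12+\xi\rho_j(i)$ for $j\in[d]$. Take $\xi>0$ so small that all these scores are within $\sigma/2$ of $1/2$. Set all true scores to $(1+\sigma)/2$ for label $0$, and to $(1-\sigma)/2$ for the other labels. Assumption 3.4 holds.

Under the weights representing $\pi_S$, the selected model has label $0$, and no other label has the same observed loss. Exactly the labels in $S$ improve on it, and each gives a true improvement of $\sigma$. Hence $G_t^*\ge\sigma k\lambda/t\ge c\sigma V/t$. ∎

### A.4 Deferred proofs for Section 3.4

**Proof of Theorem 3.6(a).** Fix $t$ and $\delta'\in(0,1)$. Put $A=\{X_1,\dots,X_{2t}\}$, $H=\operatorname{hd}(A)$ and
$$S_t=\max_{w\in\Delta_d}\sum_{s=t+1}^{2t}\big(U_t(w)-\langle w,X_s\rangle\big)_+.$$
Condition on the first $t$ samples and choose $w$ attaining $G_t$. For this $w$, the summands are independent, lie in $[0,1]$, and have mean $G_t$. By the Chernoff bound, with probability at least $1-\delta'$,
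$$tG_t\le\max\{2S_t,\ 8\log(1/\delta')\}.\tag{8}$$

To bound $S_t$, condition instead on the multiset of all $2t$ samples, so that their order is uniformly random. If $H=0$, all samples coincide and $S_t=0$. Assume $H>0$. Taking singletons $J$ in the definition of $H$ shows that $\|z\|_A\le H\|z\|_1$.

*Rounding.* By continuity, it suffices to consider $w$ with dyadic rational coordinates. We round $kw$ by the method of Lovász et al. (1986). Suppose the current vector lies in $2^{-i}\mathbb Z_{\ge0}^d$ with $i\ge1$, and let $J$ index its odd numerators. Add $2^{-i}$ times a signing of $J$ with seminorm at most $H$, negating the signing if needed so that the coordinate sum does not increase. The result lies in $2^{-i+1}\mathbb Z_{\ge0}^d$. Repeating this step and dividing by $k$ gives $v$ with
$$kv\in\mathbb Z_{\ge0}^d,\qquad\|v\|_1\le1,\qquad\|v-w\|_A\le H/k.$$

*Counting.* For each $v$ satisfying the first two conditions and each $i\in\{0,\dots,k-1\}$, consider the set
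$$\Big\{x:\langle v,x\rangle\le\min_{a\in A}\langle v,a\rangle+iH/k\Big\}.$$
For each $k$ there are at most $k\binom{k+d}k$ such sets, and they do not depend on the order of the samples. If a set contains $j$ samples, all of them fall in the second half with probability at most $2^{-j}$. By the calculation in (4), with probability at least $1-\delta'$ the following holds for all $k$: every such set that avoids the first half contains at most $2h_k+2\log(1/\delta')$ samples.

No improvement within $A$ exceeds $\min\{1,H\}$. For $0<r\le\min\{1,H\}$, take $k=\lceil2H/r\rceil\le3H/r$. If $x\in A$ improves on $U_t(w)$ by more than $r$, then $\langle v,X_s-x\rangle>H/k$ for all $s\le t$. Since $\|v\|_A\le H$, one of the sets above contains all such $x$ and avoids the first half. So at most $2h_k+2\log(1/\delta')$ samples improve by more than $r$.

By (7), $h_k\le C\log(2d)\min\{k,\sqrt{kd}\}$. Integrating over $r$ gives
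$$\begin{aligned}S_t&\le C\log(2d)\int_0^H\min\Big\{\frac Hr,\sqrt{\frac{dH}r}\Big\}\,dr+2\log(1/\delta')\\&\le CH\log^2(2d)+2\log(1/\delta').\end{aligned}$$
Combine this with (8), set $\delta'=\delta/(4t^2)$, and take a union bound over $t$. Since $G_t$ is nonincreasing and $\operatorname{hd}$ is monotone under inclusion, the theorem follows at times $2t$ and $2t+1$. Time $1$ is trivial. ∎

For the lower bound, write $K_I$ for the projection of $K$ onto the coordinates in $I$. We use four published results.

**(F3)** (Dadush et al., 2018.) For a norm on $\mathbb R^d$ with unit ball $B$,
$$\max_J\min_{\epsilon\in\{\pm1\}^J}\Big\|\sum_{j\in J}\epsilon_je_j\Big\|\le C\log(2d)\max_{J\ne\varnothing}\operatorname{vol}(B\cap\mathbb R^J)^{-1/|J|}.$$

**(F4)** (Bourgain and Milman, 1987, combined with Rogers and Shephard, 1957.) For a convex body $K\subset\mathbb R^n$,
$$\operatorname{vol}\big((K-K)^\circ\big)^{-1/n}\le Cn\operatorname{vol}(K)^{1/n}.$$

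**(F5)** (Vershynin, 2005, Theorem 2.4.) For convex $K\subset\mathbb R^n$,
$$|K\cap\mathbb Z^n|\le1+\sum_{I\ne\varnothing}\#\{\text{unit lattice cubes contained in }K_I\}.$$

**(F6)** (Alon et al., 1997.) Consider a class of functions from $N$ points to an interval of length $R$. Suppose it contains $M\ge2$ functions at pairwise sup-distance at least $\eta$. Then it $(\eta/8)$-shatters some points $x_1,\dots,x_k$ with $k\ge c\log M/\log^2(2NR/\eta)$. That is, there are levels $b_i$ such that, for every $\epsilon\in\{\pm1\}^k$, some function $f$ in the class has $\epsilon_i(f(x_i)-b_i)\ge\eta/8$ for all $i$.

**Lemma A.2.** *Let $K\subset\mathbb R^d$ be compact and convex with more than one point, and put $\nu=\max_{J\ne\varnothing}|J|\operatorname{vol}(K_J)^{1/|J|}$. Then $\operatorname{hd}(K)\le C\nu\log(2d)$. Moreover, some $K_I$ contains an axis-parallel cube of side $s$ with $s|I|\ge\nu/20$.*

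*Proof.* If $K$ has interior, the unit ball of $\|\cdot\|_K$ meets $\mathbb R^J$ in $(K_J-K_J)^\circ$. The first claim then follows from (F3) and (F4). In general, apply this to $K+[0,\xi]^d$ and let $\xi\to0$.

The second claim follows Vershynin's volume argument. Let $J$ attain $\nu$, and put $n=|J|$ and $s=\nu/(4n)$. The set $K_J/s$ has volume $4^n$, so some translate of it contains at least $4^n$ integer points. Its projection onto any $j$ coordinates has volume at most $(4n/j)^j$. For $j\le n/5$, this is at most $20^{n/5}<2^n$.

The terms with $|I|\le n/5$ in (F5), including the initial $1$, therefore total less than $4^n$. So some projection onto more than $n/5$ coordinates contains a unit cube. Rescaling by $s$ proves the claim. ∎

**Proof of Theorem 3.6(b).** We may assume $\operatorname{hd}(A)>0$. Apply Lemma A.2 to $K=\operatorname{conv}(A)$, which has the same discrepancy as $A$. Let $o$ be the center of the resulting cube, and let $n=|I|$. Then $n<t$, and
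$$sn\ge\nu/20\ge c\operatorname{hd}(A)/\log(2d).\tag{9}$$
It suffices to construct a finitely supported law on $K_I$. We can then lift its atoms to $K$ and give zero weight to the other coordinates.

If $n=1$, put mass $1/(4t)$ on the lower end of the cube and the rest on its upper end. Then $G_t\ge s/(4t)$ with probability at least $3/4$, which suffices by (9). Assume $n\ge2$.

*A symmetric family of objectives.* Let $E$ be the vertex set of the section
$$K_I\cap\Big\{x:\sum_j(x_j-o_j)=0\Big\}.$$
Each point of $E$ is a vertex of $K_I$ or the point where an edge of $K_I$ crosses the hyperplane. Thus $|E|\le t^2$. Define
$$Z=\Big\{z\in[-1/n,1/n]^I:\sum_jz_j=0\Big\},\qquad f_z(x)=\langle z,x-o\rangle.$$
For $z\in Z$, the vector $w=\mathbf 1/n+z$ is an objective. On the section, $\langle w,x\rangle=\langle w,o\rangle+f_z(x)$. Every coordinate of $K$ has range at most $\nu$, so $|f_z|\le\nu\le20st$ on $E$.

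*Shattering.* Let $q=\lfloor n/2\rfloor$. By the Gilbert–Varshamov bound, there are at least $e^{q/8}$ vectors $u\in\{\pm1\}^q$ at pairwise Hamming distance at least $q/4$. Associate with each the vector $z=(u,-u)/n\in Z$, padded with a zero if $n$ is odd.

For two such vectors $u\ne u'$, the point $o+\frac s4(u-u',u'-u)$, padded likewise, lies in both the cube and the section. At this point, $f_z-f_{z'}\ge sq/(2n)\ge s/6$. Since these functions are affine, the same inequality holds at some point of $E$.

By (F6), the class $\{f_z:z\in Z\}$ therefore $(s/48)$-shatters points $x_1,\dots,x_k\in E$ with
$$k\ge cn/\log^2(2t).$$
We may take $k\le n$. The levels may be taken to be zero. Indeed, if $z_\epsilon$ realizes the pattern $\epsilon$, then $z=(z_\epsilon-z_{-\epsilon})/2$ lies in $Z$ and satisfies $\epsilon_if_z(x_i)\ge s/48$.

*The distribution.* Give each $x_i$ mass $1/(8t)$, and give $o$ the rest. The expected number of distinct $x_i$ seen in $t$ draws is at most $k/8$. By Markov's inequality, at least $k/2$ are missed with probability at least $3/4$.

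Choose the pattern that is positive on the seen points and negative on the missed ones. The corresponding objective has $U_t(w)\ge\langle w,o\rangle$, and each missed point improves on it by at least $s/48$. Hence
$$G_t\ge\frac k2\cdot\frac1{8t}\cdot\frac s{48}\ge\frac{c\,sn}{t\log^2(2t)}.$$
The theorem follows from (9). ∎

**Proof of Corollary 3.7.** The lower bound is Theorem 3.6(b), applied to a set attaining $H_t(K)$.

For the upper bound, let $R$ be the largest range of a coordinate on $K$. Two points witness this range, so $R\le H_t(K)$. The case $R=0$ is trivial. Otherwise, translate $K$ and divide by $R$, so that it lies in the unit cube. Both $G_t$ and $\operatorname{hd}$ are invariant under translation and scale linearly. Theorem 3.6(a) with $\delta=1/4$ gives
$$tG_t\le C\big(H_t(K)\log^2(2d)+R\log(8t)\big)$$
with probability at least $3/4$, as required. ∎
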